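# A short proof of the Bregman characterization of posterior probability estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives an elementary proof of the characterization of Bregman divergences that is the main theorem of Santos-Rodríguez et al. (2009). Read literally, the necessity half of that theorem is false, because its hypothesis constrains the divergence only at the class labels. We prove both natural corrections. The printed hypothesis is equivalent to the Bregman form at the labels. The printed conclusion holds, for continuous divergences, once the risk is averaged over the observation. The first statement rests on the classical argument of McCarthy and Savage. The second is usually reached by differentiating the loss or through nonsmooth convex analysis; here it follows from one test distribution on $L+1$ points, where $L$ is the number of classes.

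**Keywords** Bregman divergence · Posterior class probabilities · Proper loss · Entropy

## 1 Introduction

A probabilistic classifier is trained against class labels, although its outputs are meant to approximate posterior probabilities. Theorem 1 of Santos-Rodríguez et al. (2009), whose proof is referred to Cid-Sueiro et al. (1999), states that the two targets lead to the same estimate exactly when the loss is a Bregman divergence (Bregman 1967). To reach this conclusion one must construct an entropy, identify its gradient, and verify the Bregman formula at all probability vectors.

Earlier proofs of such characterizations follow three routes:

1. Proofs based on supporting hyperplanes (McCarthy 1956; Savage 1971; Gneiting and Raftery 2007; for recent accounts, Bao and Takatsu 2025; Foster and Hart 2026). They are very short, and they determine the loss at the labels in terms of a supergradient. They do not determine a given divergence at other probability vectors.
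2. Proofs based on differentiating the loss (Osband and Reichelstein 1985; Banerjee et al. 2005; Abernethy and Frongillo 2012). They determine the whole divergence under smoothness assumptions. In the current form of the argument, one factors the first-order condition through a matrix field, shows that this field is a Hessian, and integrates (Fissler and Ziegel 2016; Navas 2026).
3. Proofs based on nonsmooth convex analysis, which remove the smoothness assumptions within a general theory of elicitation (Frongillo and Kash 2015).

Our proof starts on the first route and extends it by a few lines to the conclusions of the other two. A single quantity bounds both the remainder in the first-order expansion of the entropy and the increments of the discrepancy between the given divergence and the Bregman one. This quantity is of smaller order than the step, so the entropy is differentiable and the discrepancy is constant. The loss is never differentiated, and no separation theorem or subdifferential calculus is used.

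The simplification we claim is the argument of Sect. 3.4, which replaces the second and third routes. We do not improve on the McCarthy–Savage argument for the loss at the labels, which is reproduced in Sects. 3.1 and 3.2. The estimate in Sect. 3.3 is also standard (Phelps 1993, Chap. 2; see Williamson et al. 2016 for the corresponding fact about proper losses).

Section 2 fixes the definitions and states the theorem, and Sect. 3 contains its complete proof. Section 4 treats discontinuous divergences. The examples in Sect. 5 show why the printed statement must be corrected, and Sect. 6 concludes.

## 2 Risks and divergences

### 2.1 Classification problems

Let $\mathcal P_L$ be the simplex of probability vectors in $\mathbb R^L$. Its vertices $\mathcal U_L=\{\mathbf u_1,\dots,\mathbf u_L\}$ serve as labels, and a point is *interior* if all its components are positive. An observation $\mathbf x$ and a label $\mathbf d$ are drawn jointly from $\mathcal X\times\mathcal U_L$, where $\mathcal X$ has at least $L+1$ points. The posterior vector $\mathbf p$ has components $p_i=P\{\mathbf d=\mathbf u_i\mid\mathbf x\}$.

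Gradients are taken within the simplex: $\mathbf g$ is a gradient of $h$ at $\mathbf y$ if $h(\mathbf z)=h(\mathbf y)+(\mathbf z-\mathbf y)^T\mathbf g+o(\|\mathbf z-\mathbf y\|)$ as $\mathbf z\to\mathbf y$ in $\mathcal P_L$. This determines $\mathbf g$ up to a multiple of $(1,\dots,1)^T$, which has no effect below.

### 2.2 Estimation from labels

**Definition 1** An *entropy* is a strictly concave function $h:\mathcal P_L\to\mathbb R$ that vanishes on $\mathcal U_L$.

**Definition 2** A *divergence* is a function $D:\mathcal P_L\times\mathcal P_L\to[0,\infty)$ that is strictly convex in its first argument and vanishes exactly when its arguments agree. We call it *continuous* if it is continuous in its second argument.

**Definition 3** A *Bregman divergence* for an entropy $h$ is a function

$$D_h(\mathbf p,\mathbf y)=h(\mathbf y)-h(\mathbf p)+(\mathbf p-\mathbf y)^T\mathbf g(\mathbf y)\tag{1}$$

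in which each $\mathbf g(\mathbf y)\in\mathbb R^L$ is a supergradient of $h$ at $\mathbf y$, meaning that (1) is nonnegative for all $\mathbf p$.

If $h$ is differentiable, concavity allows the choice $\mathbf g=\nabla h$, which is the definition in the source paper. Every $D_h$ is a divergence, since a nonnegative strictly convex function has at most one zero.

The condition imposed by Santos-Rodríguez et al. is

$$\arg\min_{\mathbf y}E\{D(\mathbf d,\mathbf y)\mid\mathbf x\}=\arg\min_{\mathbf y}E\{D(\mathbf p,\mathbf y)\mid\mathbf x\}.\tag{2}$$

Their discussion of the theorem concerns the mean divergence, for which the corresponding condition is

$$\arg\min_{\mathbf y}E\{D(\mathbf d,\mathbf y)\}=\arg\min_{\mathbf y}E\{D(\mathbf p,\mathbf y)\}.\tag{3}$$

In both, $\mathbf y$ ranges over $\mathcal P_L$. We can now state the characterization.

**Theorem 1** *Let $D$ be a divergence.*

(a) *$D$ satisfies (2) for every joint distribution if and only if it coincides on $\mathcal U_L\times\mathcal P_L$ with a Bregman divergence $D_h$. In that case, if $D$ is continuous, $h$ is continuously differentiable and one can take $\mathbf g=\nabla h$.*

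(b) *Every Bregman divergence satisfies (3) for every joint distribution. Conversely, if $D$ is continuous and satisfies (3) for every joint distribution, then $D=D_h$ on all of $\mathcal P_L\times\mathcal P_L$, with $h$ a continuously differentiable entropy and $\mathbf g=\nabla h$.*

Part (a) contains the printed sufficiency statement and describes exactly what the printed hypothesis implies, with no regularity assumption. Part (b) gives the printed conclusion.

Strict convexity has its usual meaning here, whereas a footnote in the source paper asks for a definite Hessian. Divergences of that narrower kind are covered. In (b) their entropy is of the narrower kind too, because $h+D(\cdot,\mathbf y)$ is affine by (1).

## 3 Recovering the Bregman form

Collect the losses at the labels in the vector

$$\boldsymbol\ell(\mathbf y)=\big(D(\mathbf u_1,\mathbf y),\dots,D(\mathbf u_L,\mathbf y)\big)^T,$$

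so that $E\{D(\mathbf d,\mathbf y)\mid\mathbf x\}=\mathbf p^T\boldsymbol\ell(\mathbf y)$. Since $\mathbf p$ is a function of $\mathbf x$, the right side of (2) is $\{\mathbf p\}$ for every divergence.

### 3.1 Sufficiency

Suppose that $D=D_h$ at the labels. Averaging (1) over the labels and using $h(\mathbf u_i)=0$ gives

$$\mathbf p^T\boldsymbol\ell(\mathbf y)=h(\mathbf p)+D_h(\mathbf p,\mathbf y).\tag{4}$$

The only minimizer is $\mathbf y=\mathbf p$, which proves (2). If $D=D_h$ everywhere, (4) shows that the two risks in (3) differ by the constant $E\{h(\mathbf p)\}$, which proves (3). This constant exists because, by (4), $h$ is a minimum of nonnegative linear functions, and is therefore measurable and bounded.

### 3.2 The divergence at the labels

Conversely, assume (2) or (3) for every distribution. Taking $\mathbf x$ constant, either condition gives

$$\mathbf p^T\boldsymbol\ell(\mathbf y)>\mathbf p^T\boldsymbol\ell(\mathbf p)\qquad\text{whenever }\mathbf y\ne\mathbf p.\tag{5}$$

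Define $h(\mathbf p)=\mathbf p^T\boldsymbol\ell(\mathbf p)$. Then $h(\mathbf u_i)=D(\mathbf u_i,\mathbf u_i)=0$. If $\mathbf y=t\mathbf p+(1-t)\mathbf q$ with $\mathbf p\ne\mathbf q$ and $0<t<1$, then (5) gives

$$h(\mathbf y)=t\,\mathbf p^T\boldsymbol\ell(\mathbf y)+(1-t)\,\mathbf q^T\boldsymbol\ell(\mathbf y)>t\,h(\mathbf p)+(1-t)\,h(\mathbf q).$$

Thus $h$ is an entropy. With $\mathbf g=\boldsymbol\ell$, formula (1) becomes

$$D_h(\mathbf p,\mathbf y)=\mathbf p^T\boldsymbol\ell(\mathbf y)-h(\mathbf p).\tag{6}$$

This is nonnegative by (5), so it is a Bregman divergence. At $\mathbf p=\mathbf u_i$ it equals $D(\mathbf u_i,\mathbf y)$.

### 3.3 The gradient

By (6), the symmetrized divergence is

$$S(\mathbf y,\mathbf z):=D_h(\mathbf y,\mathbf z)+D_h(\mathbf z,\mathbf y)=(\mathbf y-\mathbf z)^T\big(\boldsymbol\ell(\mathbf z)-\boldsymbol\ell(\mathbf y)\big).\tag{7}$$

If $D$ is continuous, then $S(\mathbf y,\mathbf z)=o(\|\mathbf z-\mathbf y\|)$ as $\mathbf z\to\mathbf y$. The same holds for $D_h(\mathbf z,\mathbf y)$, which lies between $0$ and $S(\mathbf y,\mathbf z)$. By (1), this says that $\nabla h(\mathbf y)=\boldsymbol\ell(\mathbf y)$. Part (a) is proved.

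### 3.4 The divergence away from the labels

Assume (3), fix $\mathbf q\in\mathcal P_L$, and put

$$J_{\mathbf q}(\mathbf z)=\mathbf q^T\boldsymbol\ell(\mathbf z)-D(\mathbf q,\mathbf z).$$

Since $J_{\mathbf q}(\mathbf q)=h(\mathbf q)$, by (6) it suffices to show that $J_{\mathbf q}$ is constant.

Let $\mathbf y\in\mathcal P_L$ have all components at least $\varepsilon>0$. Take an observation with $L+1$ values, whose posterior is $\mathbf q$ with probability $\varepsilon$ and $\mathbf u_i$ with probability $y_i-\varepsilon q_i$. The label then has distribution $\mathbf y$, and the two risks of an estimate $\mathbf z$ are

$$E\{D(\mathbf d,\mathbf z)\}=\mathbf y^T\boldsymbol\ell(\mathbf z),\qquad E\{D(\mathbf p,\mathbf z)\}=\mathbf y^T\boldsymbol\ell(\mathbf z)-\varepsilon J_{\mathbf q}(\mathbf z).$$

The first is minimized at $\mathbf z=\mathbf y$ by (5), and hence so is the second by (3). Therefore

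$$\varepsilon\big(J_{\mathbf q}(\mathbf z)-J_{\mathbf q}(\mathbf y)\big)\le\mathbf y^T\big(\boldsymbol\ell(\mathbf z)-\boldsymbol\ell(\mathbf y)\big)=D_h(\mathbf y,\mathbf z)\le S(\mathbf y,\mathbf z).$$

If the components of $\mathbf z$ are also at least $\varepsilon$, we may exchange $\mathbf y$ and $\mathbf z$ to obtain

$$\varepsilon\,|J_{\mathbf q}(\mathbf z)-J_{\mathbf q}(\mathbf y)|\le S(\mathbf y,\mathbf z).\tag{8}$$

For continuous $D$ the right side is $o(\|\mathbf z-\mathbf y\|)$, so $J_{\mathbf q}$ has zero derivative at every interior point. It is thus constant on the interior and, by continuity, on $\mathcal P_L$. This completes the proof of Theorem 1. ∎

## 4 Analysis without continuity

### 4.1 Interior estimates

Inequality (8) was obtained without continuity, and it is enough to determine $D$ at every interior estimate. We use a subdivision argument of the kind familiar from payoff equivalence in mechanism design (cf. Myerson 1981).

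**Theorem 2** *If a divergence $D$ satisfies (3) for every joint distribution, there is an entropy $\tilde h$ such that*

$$D(\mathbf q,\mathbf y)=\tilde h(\mathbf y)-\tilde h(\mathbf q)+(\mathbf q-\mathbf y)^T\boldsymbol\ell(\mathbf y)\tag{9}$$

*for all $\mathbf q\in\mathcal P_L$ and all interior $\mathbf y$. If $D(\cdot,\mathbf y)$ is differentiable at such a $\mathbf y$, then $\boldsymbol\ell(\mathbf y)=\nabla\tilde h(\mathbf y)$.*

*Proof* Let $\mathbf y,\mathbf z$ be interior, let $\varepsilon$ be the least of their components, and put $\mathbf y_k=\mathbf y+\frac kn(\mathbf z-\mathbf y)$. Apply (8) to consecutive points. By (7) the resulting sum telescopes:

$$\varepsilon\,|J_{\mathbf q}(\mathbf z)-J_{\mathbf q}(\mathbf y)|\le\sum_{k=1}^nS(\mathbf y_{k-1},\mathbf y_k)=\frac1nS(\mathbf y,\mathbf z).$$

Letting $n\to\infty$ shows that $J_{\mathbf q}$ has a constant value $\tilde h(\mathbf q)$ on the interior. Thus $\tilde h(\mathbf q)=\mathbf q^T\boldsymbol\ell(\mathbf y)-D(\mathbf q,\mathbf y)$ for every interior $\mathbf y$. This function of $\mathbf q$ is strictly concave, vanishes at the labels, and equals $\mathbf y^T\boldsymbol\ell(\mathbf y)$ at $\mathbf q=\mathbf y$. Formula (9) follows.

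If $D(\cdot,\mathbf y)$ is differentiable at its interior minimizer $\mathbf y$, the left side of (9) is $o(\|\mathbf q-\mathbf y\|)$, which identifies the gradient. ∎

### 4.2 Other domains and infinite values

The constancy of $J_{\mathbf q}$ on the interior uses only one property of $D$: for every finitely supported distribution of the first argument, the mean minimizes the expected loss. The argument therefore also covers the Euclidean setting of Banerjee et al. (2005).

Indeed, let $F:\mathbb R^m\times\mathbb R^m\to[0,\infty)$ have this property and vanish on the diagonal. Using barycentric coordinates, we find that $F(\cdot,\mathbf y)-F(\cdot,\mathbf 0)$ is affine on every simplex containing $\mathbf y$ and $\mathbf 0$ in its interior, and hence on $\mathbb R^m$. With $\phi=F(\cdot,\mathbf 0)$, this means that

$$F(\mathbf q,\mathbf y)=\phi(\mathbf q)-\phi(\mathbf y)-(\mathbf q-\mathbf y)^T\mathbf g(\mathbf y)$$

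for some $\mathbf g(\mathbf y)$. Since $F\ge0$, the function $\phi$ is convex and $\mathbf g(\mathbf y)$ is a subgradient.

Definition 2, like its counterpart in the source paper, requires finite values. To include the Kullback–Leibler divergence, allow $D(\mathbf p,\mathbf y)=+\infty$ when $\mathbf y$ is on the boundary, with $0\cdot\infty=0$. The entropy of Sect. 3.2 remains finite, by (5) with an interior $\mathbf y$, and the arguments of Sects. 3.2, 3.3 and 4.1 apply at interior estimates. Sufficiency for the Kullback–Leibler divergence follows from (4), which holds in $[0,\infty]$ with the Shannon entropy.

## 5 Examples

We take $L=2$ and identify a probability vector with its first component. The entropy $p(1-p)$ generates the divergence $(p-y)^2$. By (1), $D_h(p,y)-D_h(p,z)$ is affine in $p$ for every Bregman divergence.

*Condition (2) does not force $D$ to be Bregman away from the labels.* Let

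$$D(p,y)=(p-y)^2\Big(1+\tfrac14p(1-p)\Big).$$

This polynomial is a divergence, even in the Hessian sense, because

$$\frac{\partial^2D}{\partial p^2}=2+\tfrac12p(1-p)+(p-y)(1-2p)-\tfrac12(p-y)^2\ge\tfrac12.$$

It equals $(p-y)^2$ for $p\in\{0,1\}$, so it satisfies (2). However, $D(p,y)-D(p,z)$ is cubic in $p$ whenever $y\ne z$. This is a counterexample to the literal statement of the source theorem.

*Without continuity, supergradients are needed.* Let $h(p)=p(1-p)+\min\{p,1-p\}$. Any Bregman divergence for $h$ satisfies (2) and (3). Setting $\mathbf y=\mathbf p$ in (4) shows that the losses at the labels determine the entropy, so no differentiable entropy produces these losses.

Requiring a definite Hessian of $D$ does not remove this obstacle in part (a). For $0<y<1$, consider the functions

$$p\mapsto a\,\frac{e^{k(p-y)}-1-k(p-y)}{k^2},\qquad a>0,\ k\in\mathbb R,$$

extended by continuity to $k=0$. Each has positive second derivative and minimum value $0$ at $p=y$. The ratio of the values at $1$ and $0$ covers $(0,\infty)$ as $k$ varies, so $a$ and $k$ can be chosen to match the two label losses. For $y\in\{0,1\}$, a positive multiple of $(p-y)^2$ does the same.

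*Without continuity, part (b) fails at the boundary.* Let $D(p,y)=(p-y)^2$ for $y<1$, and let $D(p,1)=2(1-p)^2$. If $E\{p\}<1$, both risks in (3) are minimized only at $E\{p\}$, since we have only raised the squared loss at $y=1$. If $E\{p\}=1$, both vanish only at $y=1$. Thus (3) holds, but $D(p,1)-D(p,0)$ is not affine. Theorem 2 therefore cannot be extended to all estimates.

## 6 Conclusions

We have proved the Bregman characterization of posterior probability estimation in two forms. Agreement of the conditional minimizers determines the divergence at the labels, which is all that training on labeled samples uses. Agreement of the averaged minimizers determines a continuous divergence completely, and an arbitrary one at every interior estimate. The passage from the first form to the second needs only inequality (8), obtained by mixing one uncertain observation with $L$ observations that reveal the class.
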